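# What Secrecy Is Worth to a Monopoly Information Broker

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information broker elicits consumers' locations on a Hotelling line, recommends prices to two retailers, and charges everyone a fee. We ask whether it matters that a retailer does not see his rival's recommendation. The market is covered, transportation costs are linear, and retailers may charge any nonnegative price. If each retailer is preferred by half of the consumers, showing both recommendations to both retailers forces equal prices and an efficient allocation. With secret recommendations, in the symmetric uniform market, the broker earns exactly as much as if he owned both retailers. We also find the exact optimum with secret recommendations in the uniform market with a dominant retailer studied by Chen and Yamashita. There, secrecy is strictly valuable but worth less than ownership. Retail competition then makes privacy protection more distortionary and less beneficial to consumers as a group, which reverses the comparison found with two prices.

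## 1 Introduction

A platform that knows its users can advise each retailer on what to charge them. If the users' data are protected, the platform must first persuade them to disclose it. Chen and Yamashita [7] model such a platform as a *data broker* who faces two sets of constraints: consumers must report truthfully, and retailers must obey. With two feasible prices, their broker sends some consumers to a random retailer in order to save information rent, and the retailers' incentives limit this distortion.

In their model each recommendation is seen only by its recipient. This paper asks what that secrecy is worth. A regulator could require recommendations to be shown to both retailers without regulating prices or fees. We let the retailers charge any price, and compare three regimes: public recommendations, secret recommendations, and integration, in which the broker sets both prices himself. Throughout, the market is covered and transportation costs are linear.

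In the symmetric uniform market, secrecy is worth as much as a merger. With public recommendations the broker cannot distort the allocation at all, and does best by ignoring the reports. The impossibility of distortion holds for every atomless, full-support distribution under which each retailer is preferred by half of the consumers (Theorem 3.1). With secret recommendations and uniform consumers, three prices suffice to reproduce the allocation and revenue of an integrated monopolist (Theorem 3.2).

We then turn to the main market of [7], where consumers are uniform and all prefer the same retailer. Theorem 3.3 gives the optimal secret mechanism and shows that public mechanisms earn strictly less. Half of the consumers receive a fair lottery, as under integration, but the lottery region moves toward the dominant retailer. The consumers beyond it buy the inferior product for sure. Consequently, revenue, aggregate consumer surplus and total surplus are all lower with competing retailers than under integration (Corollary 3.4).

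For uniform consumers, these results also settle the continuous-price problem left open in [7], in both its asymmetric and its symmetric market.

### 1.1 Related Works

The closest work is [7], from which we take the model apart from the price space. Its theorems concern two prices and secret recommendations. Our reversal does not contradict them, but shows that the welfare comparison depends on the price restriction.

Our integrated benchmark is known. Lotteries between Hotelling products appear in Fay and Xie [11], and optimal mechanisms are derived by Balestrieri, Izmalkov and Leao [2] and Loertscher and Muir [14]. Fay [10] studies an intermediary who resells competing products in opaque form. Our broker sells no product. The consumer sees both prices and chooses, so any lottery must arise from prices that the retailers are willing to set.

Bergemann, Brooks and Morris [3] and Elliott et al. [8] study segmentation by a designer who already has the data. Consumers disclose information or choose segments in Ali, Lewis and Vasserman [1], Hidir and Vellodi [12] and Kuang et al. [13]. In [13], consumer mobility holds a single seller to the uniform-price profit, which is similar in spirit to Theorem 3.1. Fainmesser et al. [9] consider public messages to Hotelling sellers from a platform that learns from purchases. Bonatti, Dahleh and Horel [6] combine elicitation with recommendations when the same players report and act. Sugaya and Wolitzky [16] show that keeping firms uninformed about one another can help a cartel in a repeated game.

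We use standard tools: obedience [5], the envelope argument [15], and the reading of a monotone allocation as a random threshold. Adding up obedience constraints along a one-parameter family of deviations follows an idea of Bergemann, Brooks and Morris [4].

## 2 Preliminaries

Sellers $S_1$ and $S_2$ have zero costs and sit at $0$ and $1$. A consumer at $x\in[0,1]$ values their products at $V_1-tx$ and $V_2-t(1-x)$. Put
$$k=V_1-V_2,\qquad v=\tfrac12(V_1+V_2-t),\qquad \theta=k+t(1-2x).$$
The two values are then $v+\theta/2$ and $v-\theta/2$. The *type* $\theta$ is private. It lies in $\Theta=[\ell,h]=[k-t,k+t]$, and its distribution function $F$ is continuous and strictly increasing on $\Theta$. Given the *price gap* $d=p_1-p_2$, the consumer buys from $S_1$ if $d\le\theta$ and from $S_2$ otherwise.

The *symmetric market* has uniform $F$ and $k=0$. The *dominant-seller market*, which is the main case of [7], has uniform $F$ and $k=t$.

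The broker commits to a mechanism. It specifies a fee $m_i$ for each seller and, for each report $\theta$, a fee $m_c(\theta)$ and a distribution of recommendations $(p_1,p_2)\in[0,\bar p]^2$. We write $\mathbb E_\theta$ for expectation given the report $\theta$, and $\mathbb E$ for overall expectation under truthful reports.

We assume $v-|\theta|/2>\bar p\ge 2.1t$ for all $\theta\in\Theta$. The bound $\bar p$ applies only to recommendations: **a seller may deviate to any price in $[0,\infty)$.** The market is thus covered, even after a unilateral deviation.

**Consumer Payoff.** Type $\theta$, reporting $\theta'$ and then choosing the better offer, obtains
$$U(\theta,\theta')=v-\tfrac12\mathbb E_{\theta'}[p_1+p_2]+\tfrac12\mathbb E_{\theta'}|\theta-d|-m_c(\theta').\tag{1}$$
Let $w(\theta)=U(\theta,\theta)$. Incentive compatibility (IC) requires $w(\theta)\ge U(\theta,\theta')$, and individual rationality (IR) requires $w(\theta)\ge0$, for all $\theta,\theta'$.

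**Sellers' Payoff.** Each seller's expected sales revenue must cover his fee. The three regimes differ in their obedience constraints.

- *Secret*, as in [7]: almost surely, $p_i$ maximizes $S_i$'s expected sales revenue conditional on $p_i$.
- *Public*: almost surely, $p_i$ maximizes it conditional on $(p_1,p_2)$.
- *Integrated*: there is no obedience constraint.

**Broker's problem.** The broker maximizes his expected fees $R$ subject to these constraints. The suprema in the three regimes satisfy $R_{\rm pub}\le R_{\rm sec}\le R_{\rm int}$.

## 3 Secrecy and Competition

### 3.1 Without Secrecy

**Theorem 3.1.** *Suppose $F(0)=1/2$. Every feasible public mechanism has $p_1=p_2$ almost surely, allocates efficiently, and earns at most $v$. If the pricing game without information has a pure equilibrium in $[0,\bar p]^2$, recommending it after every report is optimal, and $R_{\rm pub}=v$.*

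The two sets of constraints pull in opposite directions. If both prices are known, the sellers' first-order conditions make their market shares proportional to their prices, so the *more expensive* seller sells more. Truthful reporting implies that, on average, consumers buy from the *cheaper* seller. Both can hold only if prices never differ.

### 3.2 With Secrecy

**Theorem 3.2.** *In the symmetric market,*
$$R_{\rm pub}=v<R_{\rm sec}=R_{\rm int}=v+t/8 .$$
*An optimal secret mechanism uses only the prices $11t/20$, $21t/20$ and $31t/20$. In every optimal secret or integrated mechanism, up to a null set, consumers with $x\in(1/4,3/4)$ buy from each seller with probability $1/2$, and all others buy from the nearer seller.*

#### 3.2.1 Idea of the proof

To give the middle consumers a lottery, the broker draws the gap from $\pm t/2$. The cheaper seller then has a large market share and, if he knew it, would raise his price. The broker therefore uses three price levels. A seller who is told the middle price does not know whether he is the cheap or the expensive one. A seller who is told the low price learns that the consumer is not one of his loyal customers. A seller who is told the high price may be facing a loyal customer and a rival with the same high price.

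These adjustments cost nothing on the consumer side. Fees absorb changes in the price level. Consumers with strong preferences never switch, so they are indifferent between a gap of $0$ and a random gap of $\pm t/2$. The difficulty is to deter all large price deviations at once, which the explicit construction in Section 5.3 does.

### 3.3 Effect of Market Structure

**Theorem 3.3.** *In the dominant-seller market,*
$$v+\frac t9\le R_{\rm pub}\le v+\frac{\sqrt{34}-4}{9}\,t\;<\;R_{\rm sec}=v+\frac{17}{72}\,t\;<\;R_{\rm int}=v+\frac t4 .$$
*An optimal secret mechanism uses four prices for $S_1$ and three for $S_2$. In every optimal secret mechanism, up to a null set:*

- *consumers with $x<5/12$ buy from $S_1$;*
- *consumers with $5/12<x<11/12$ buy from each seller with probability $1/2$;*
- *consumers with $x>11/12$ buy from $S_2$.*

The integrated broker offers the lottery on $(1/2,1)$. The secret mechanism keeps the length of this interval but centers it at $x=2/3$, the marginal consumer of the equilibrium without information.

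The upper bounds share one geometric explanation. Every IC allocation can be described by a random threshold type, with some mean $\mu$ and standard deviation $\rho$. In this market, revenue is at most $v+t/4$ minus $1/(2t)$ times the squared distance from $(\mu,\rho)$ to $(t/2,t/2)$. Secret obedience confines $(\mu,\rho)$ to a half-plane. Public obedience confines it to a disc inside that half-plane.

### 3.4 Welfare effects of privacy protection

Without privacy protection the broker observes $\theta$, so IC is dropped. He then extracts the efficient surplus in all three regimes, by recommending $(t,t)$ in the symmetric market and $(\theta,0)$ in the dominant-seller market.

**Corollary 3.4.** *Optimal mechanisms give the following payoffs, in units of $t/144$.*

| Market | Regime | Revenue minus $v$ | Consumer surplus | Total surplus minus $v$ |
|---|---|---|---|---|
| Symmetric | no privacy | 36 | 0 | 36 |
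| | privacy, public | 0 | 36 | 36 |
| | privacy, secret or integrated | 18 | 9 | 27 |
| Dominant seller | no privacy | 72 | 0 | 72 |
| | privacy, integrated | 36 | 18 | 54 |
| | privacy, secret | 34 | 13 | 47 |

With two prices, [7] finds that competition reduces the inefficiency caused by privacy protection and increases the consumers' rents. Both comparisons are reversed here. In the same market, privacy protection destroys 25 units under duopoly and 18 under integration, while it gives consumers 13 units under duopoly and 18 under integration.

In the symmetric market, making recommendations public removes the inefficiency of privacy protection and quadruples consumer surplus.

## 4 Discussions

**Further Considerations on Non-uniform Distributions.** Our exact secret optima use uniformity, but the strict value of secrecy does not. The following is proved in the Appendix.

**Proposition 4.1.** *Let $k=0$, and let $F$ have an even, positive, continuously differentiable density $f$ on $\Theta$. Suppose that $p^*=1/(2f(0))$ is below $\bar p$ and is the unique maximizer of $z(1-F(z-p^*))$ over $z\ge0$. Then $R_{\rm sec}>R_{\rm pub}=v$.*

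We do not know for which distributions $R_{\rm sec}=R_{\rm int}$.

**Further Considerations on Public Recommendations.** Our public regime amounts to a public signal followed by pure pricing strategies. If sellers randomize privately after a public signal, each is uncertain about the other's price. This counts as secret here, and Theorem 3.1 does not cover it. The exact value of $R_{\rm pub}$ in the dominant-seller market also remains open.

## 5 Proofs of Theorems 3.1–3.3

### 5.1 Structural Characterizations of Truthful Mechanisms

Fix an IC mechanism. Let $G_\theta$ be the distribution function of $d$ after report $\theta$. Then $q(\theta)=G_\theta(\theta)$ is the probability that type $\theta$ buys from $S_1$.

**Lemma 5.1.** *There is a random variable $\delta\in\Theta$, independent of $\theta$, whose distribution function $Q$ equals $q$ at all but countably many points of $\Theta$. For a constant $\kappa$, we have $w(s)=\frac12\mathbb E|s-\delta|-\kappa$ on $\Theta$. For every $\theta\in\Theta$ and every real $s\le\theta$,*
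$$\int_s^\theta G_\theta\ge\int_s^\theta Q,\qquad \int_\theta^hG_\theta\le\int_\theta^hQ.\tag{2}$$

*Proof.* By (1), IC and the monotonicity of $G_\theta$, for $s,\theta\in\Theta$,
$$w(s)\ge U(s,\theta)=w(\theta)+\int_\theta^s\big(G_\theta-\tfrac12\big)\ge w(\theta)+\big(q(\theta)-\tfrac12\big)(s-\theta).\tag{3}$$
So $w$ is convex and Lipschitz with subgradient $q-\frac12$, and $q$ is nondecreasing. Define $Q(s)=q(s+)$ on $[\ell,h)$, with $Q=0$ below $\ell$ and $Q=1$ from $h$ on. Then $w(s)-w(\theta)=\int_\theta^s(Q-\frac12)$, which gives the formula for $w$. Substituting into the first inequality of (3) gives (2) for $s\ge\ell$. It extends to $s<\ell$ because $Q$ vanishes there. ∎

We compare the actual gap $d$ with the independent threshold $\delta$. Let $\sigma=1$ if $d\le\theta$ and $\sigma=-1$ otherwise. Define $\tau$ in the same way with $\delta$ in place of $d$. Then, almost surely,
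$$\mathbb E[\sigma\mid\theta]=\mathbb E[\tau\mid\theta],\qquad \mathbb E[\tau\mid\delta]=1-2F(\delta).\tag{4}$$
Note that $\sigma d$ is the price paid minus the price rejected.

**Lemma 5.2.** *With $\hat d=\min\{d,h\}$,*
$$\mathbb E[\sigma d]\le\mathbb E[\sigma\hat d\,]\le\mathbb E[\delta(1-2F(\delta))].$$

*Proof.* The first inequality holds because $\sigma=-1$ when $d>h$. By (2),
$$\mathbb E_\theta|\theta-\hat d|=\int_{-\infty}^\theta G_\theta+\int_\theta^h(1-G_\theta)\ge\mathbb E\big[\,|\theta-\delta|\ \big|\ \theta\,\big].$$
Hence $\mathbb E[\sigma(\theta-\hat d)]\ge\mathbb E[\tau(\theta-\delta)]$. By (4), $\mathbb E[\sigma\theta]=\mathbb E[\tau\theta]$ and $\mathbb E[\tau\delta]=\mathbb E[\delta(1-2F(\delta))]$. ∎

Next, IC limits the mass of nearly indifferent consumers. Let $J_\varepsilon=\mathbf 1\{0\le\theta-d<\varepsilon\}$.

**Lemma 5.3.** *For bounded measurable $\psi\ge0$ on $\Theta$ and $\eta>0$,*
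$$\int_0^\eta\mathbb E[\psi(\theta)J_\varepsilon]\,d\varepsilon\le\int_0^\eta\mathbb E\big[\psi(\theta)\mathbf 1\{0\le\theta-\delta<\varepsilon\}\big]\,d\varepsilon .$$
*In particular, $\Pr(d=\theta)=0$.*

*Proof.* For almost every $\theta$, the two events have conditional probabilities $Q(\theta)-G_\theta(\theta-\varepsilon)$ and $Q(\theta)-Q(\theta-\varepsilon)$. Apply (2) with $s=\theta-\eta$, multiply by $\psi(\theta)$, and average. Taking $\psi=1$ gives $\Pr(d=\theta)\le\Pr(0\le\theta-\delta<\eta)$. This tends to $0$ with $\eta$, since $\theta$ is atomless and independent of $\delta$. ∎

Let $\mu$ and $\rho$ be the mean and standard deviation of $\delta$.

**Lemma 5.4.** *In every regime, a feasible mechanism satisfies*
$$R\le v+\tfrac12\mathbb E[\delta(1-2F(\delta))]+\tfrac12\rho.\tag{5}$$
*Equality requires that $\delta$ be a fair lottery on $\mu\pm\rho$ and that $w(\theta)=\frac12(|\theta-\mu|-\rho)^+$. For uniform $F$, (5) reads*
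$$R\le v+\frac{k^2+t^2}{8t}-\frac{(\mu-k/2)^2+(\rho-t/2)^2}{2t}.\tag{6}$$

*Proof.* Total surplus is $v+\frac12\mathbb E[\tau\theta]$, and consumer surplus is $\frac12\mathbb E[\tau(\theta-\delta)]-\kappa$. Sellers' net payoffs are nonnegative, so $R\le v+\frac12\mathbb E[\tau\delta]+\kappa$. IR of type $\mu$ and the Cauchy–Schwarz inequality give
$$\kappa\le\tfrac12\mathbb E|\mu-\delta|\le\tfrac12\rho .$$
Equality forces $|\delta-\mu|=\rho$ almost surely and $\kappa=\rho/2$, which gives the stated forms of $\delta$ and $w$. For (6), substitute $1-2F(\delta)=(k-\delta)/t$ and complete the squares. ∎

For $a\le c$ in $\Theta$, call a recommendation rule an *$(a,c)$-rule* if it has two properties:

- After every report in $(a,c)$, the gap is a fair lottery on $\{a,c\}$.
- After every other report, the gap is a mixture of that lottery and the constant $(a+c)/2$. The mixing weight may depend on the report.

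**Lemma 5.5.** *Every $(a,c)$-rule admits nonnegative fees that satisfy IC, IR and the sellers' participation constraints, and give equality in (5) with $\mu=(a+c)/2$ and $\rho=(c-a)/2$.*

*Proof.* Charge each seller his expected sales revenue, and set $m_c(\theta)=v-\frac12\mathbb E_\theta[p_1+p_2]+\rho/2>0$. The lottery gives type $\theta$ an expected distance $|\theta-d|$ of $\max\{|\theta-\mu|,\rho\}$, and the constant gives $|\theta-\mu|$. Thus
$$U(\theta,\theta')=\tfrac12\mathbb E_{\theta'}|\theta-d|-\tfrac12\rho\le\tfrac12(|\theta-\mu|-\rho)^+,$$
with equality at $\theta'=\theta$. This proves IC and IR. Here $\delta$ is the fair lottery on $\{a,c\}$ and $\kappa=\rho/2$, so every inequality in the proof of (5) is an equality. ∎

### 5.2 Consequences of Obedience

If $S_1$ raises his price by $\varepsilon>0$, his realized gain is
$$X_\varepsilon=\varepsilon\mathbf 1\{\theta-d\ge\varepsilon\}-p_1J_\varepsilon .$$
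If $S_2$ lowers his price to $(p_2-\varepsilon)^+$, his realized gain is at least
$$Y_\varepsilon=p_2J_\varepsilon-\varepsilon\mathbf 1\{\theta-d<\varepsilon\}.$$
Secret obedience implies $\mathbb EX_\varepsilon\le0$ and $\mathbb EY_\varepsilon\le0$. Public obedience implies the same inequalities conditional on $(p_1,p_2)$.

**Proof of Theorem 3.1.** Condition on $(p_1,p_2)$, and let $D_i$ be the conditional probability that $S_i$ sells. The conditional expectation of $p_2X_\varepsilon+p_1Y_\varepsilon$ is nonpositive, so
$$p_2\Pr(\theta-d\ge\varepsilon\mid p_1,p_2)\le p_1\Pr(\theta-d<\varepsilon\mid p_1,p_2).$$
Ties are null by Lemma 5.3. Letting $\varepsilon\downarrow0$ gives $p_2D_1\le p_1D_2$ almost surely. A price increase by $S_2$ and a cut by $S_1$ give the reverse inequality in the same way. Since $D_1+D_2=1$, we obtain $D_1-D_2=d/(p_1+p_2)$ whenever $p_1+p_2>0$. With the convention $0/0=0$, Lemma 5.2 yields
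$$\mathbb E\Big[\frac{d^2}{p_1+p_2}\Big]=\mathbb E[\sigma d]\le\mathbb E[\delta(1-2F(\delta))]\le0,$$
where the last step uses $F(0)=1/2$.

Hence $d=0$ almost surely, and the allocation is efficient. Therefore $\delta=0$, and (5) gives $R\le v$. A pure equilibrium recommended after every report, with zero fees, is a feasible public mechanism, so its prices are equal. It is then a $(0,0)$-rule, and the fees of Lemma 5.5 raise $v$. ∎

**Lemma 5.6.** *In the dominant-seller market, every feasible secret mechanism has $\mu\ge2t/3$. Every feasible public mechanism has*
$$(\mu-4t/3)^2+\rho^2\le(2t/3)^2.$$

*Proof.* Take $\varphi\equiv1$ in the secret case and $\varphi(s)=(2t-s)^+$ in the public case. Let $\psi(s)=s\varphi(s)$. This function is nonnegative on $\Theta=[0,2t]$ and has a Lipschitz constant $C$ on $[-t,2t]$. In either case $\mathbb E[\varphi(d)(X_\varepsilon+Y_\varepsilon)]\le0$. Thus, for $\varepsilon<t$,
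$$\varepsilon\,\mathbb E\big[\varphi(d)(2\cdot\mathbf 1\{\theta-d\ge\varepsilon\}-1)\big]\le\mathbb E[\psi(d)J_\varepsilon]\le\mathbb E[(\psi(\theta)+C\varepsilon)J_\varepsilon].$$

Integrate over $\varepsilon\in(0,\eta)$, where $\eta<t$, and apply Lemma 5.3 to $\psi+C\eta$. Since $\theta$ has density $1/(2t)$, the integral of the right side is at most
$$\frac{\eta^2}{2}\cdot\frac{\mathbb E\psi(\delta)+2C\eta}{2t}.$$
Divide by $\eta^2/2$ and let $\eta\downarrow0$. Ties are null, so
$$\mathbb E[\varphi(d)\sigma]\le\frac{\mathbb E[\delta\varphi(\delta)]}{2t}.\tag{7}$$

For $\varphi\equiv1$, (4) and (7) give $1-\mu/t\le\mu/(2t)$, that is, $\mu\ge2t/3$.

In the public case $\varphi(d)=2t-\hat d$. By (4) and Lemma 5.2, the left side of (7) is at least $\mathbb E[(2t-\delta)(1-\delta/t)]$. Hence
$$0\ge\mathbb E[(2t-\delta)(2t-3\delta)]=4t^2-8t\mu+3(\mu^2+\rho^2),$$
which is the stated disc. ∎

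### 5.3 Construction of Optimal Mechanisms

**Lemma 5.7.** *The symmetric market has a $(-t/2,t/2)$-rule, and the dominant-seller market has a $(t/6,7t/6)$-rule, that satisfies secret obedience with prices at most $2.1t$.*

*Proof.* Obedience is invariant under a common rescaling of types and prices, so we may choose the unit.

In the symmetric market take $t=20$, so that $\Theta=[-20,20]$. For $\theta\ge0$, draw $(p_1,p_2)$ from Table 1. For $\theta<0$, use the row of $|\theta|$ and interchange the two prices.

*Table 1. Symmetric market: probabilities in units of $1/40$.*

| Report $\theta$ | (11,21) | (21,31) | (21,11) | (31,21) | (31,31) |
|---|---|---|---|---|---|
| [0,6) | 7 | 13 | 7 | 13 | 0 |
| [6,13) | 0 | 20 | 12 | 8 | 0 |
| [13,14) | 0 | 20 | 0 | 20 | 0 |
| [14,20] | 0 | 6 | 0 | 6 | 28 |

The gaps $-10$ and $10$ have equal weight in every row. The only other gap is $0$, which occurs only for $|\theta|\ge14$. So this is a $(-10,10)$-rule.

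In the dominant-seller market take $t=60$, so that $\Theta=[0,120]$, and use Table 2.

*Table 2. Dominant-seller market: probabilities in units of $1/60$.*

| Report $\theta$ | (36,26) | (66,56) | (96,86) | (96,26) | (126,56) | (126,86) |
|---|---|---|---|---|---|---|
| [0,5) | 0 | 13 | 8 | 0 | 21 | 18 |
| [5,6) | 0 | 12 | 2 | 2 | 12 | 32 |
| [6,25) | 14 | 14 | 2 | 0 | 30 | 0 |
| [25,38) | 14 | 14 | 2 | 18 | 12 | 0 |
| [38,58) | 4 | 19 | 7 | 18 | 12 | 0 |
| [58,66) | 4 | 19 | 7 | 19 | 11 | 0 |
| [66,97) | 0 | 0 | 30 | 20 | 10 | 0 |
| [97,110) | 0 | 0 | 30 | 0 | 30 | 0 |
| [110,120] | 0 | 0 | 0 | 0 | 0 | 60 |

The first three price pairs have gap $10$ and the next two have gap $70$. These two groups have equal weight in every row. The last pair has gap $40$ and is used only outside $(10,70)$. So this is a $(10,70)$-rule.

It remains to check obedience. Let $n(p_1,p_2\mid\theta)$ be the table entry. Up to a positive factor, a seller who is told $p$ and charges $z\ge0$ has demand
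$$D(z)=\sum_{p_2}\int n(p,p_2\mid\theta)\,\mathbf 1\{\theta+p_2\ge z\}\,d\theta\qquad\text{for }S_1,$$
$$D(z)=\sum_{p_1}\int n(p_1,p\mid\theta)\,\mathbf 1\{p_1-\theta>z\}\,d\theta\qquad\text{for }S_2 .$$
Each $D$ is continuous and piecewise linear. Table 3 lists its vertices. It is constant before the first vertex and zero after the last. In the symmetric market the two sellers have the same curves.

*Table 3. Vertices $(z,D(z))$.*

| Seller and recommendation | Vertices |
|---|---|
| Symmetric, 11 | (8,168), (15,84), (27,0) |
| Symmetric, 21 | (5,632), (11,590), (17,512), (18,480), (24,360), (25,352), (37,196), (45,36), (51,0) |
| Symmetric, 31 | (1,800), (7,764), (11,684), (15,492), (17,410), (27,280), (34,224), (35,204), (41,168), (45,168), (51,0) |
| $S_1$, 36 | (32,560), (64,112), (92,0) |
| $S_1$, 66 | (56,1057), (61,992), (62,980), (94,532), (122,0) |
| $S_1$, 96 | (31,2990), (32,2988), (51,2988), (84,2394), (86,2356), (91,2221), (92,2200), (123,1518), (124,1516), (152,1320), (196,0) |
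| $S_1$, 126 | (56,2593), (61,2488), (62,2476), (81,1906), (86,1846), (91,1696), (92,1652), (114,1388), (122,1300), (153,990), (166,600), (196,600), (206,0) |
| $S_2$, 26 | (0,1768), (30,748), (38,596), (71,2), (90,2), (91,0) |
| $S_2$, 56 | (0,2928), (16,2624), (28,2036), (29,1992), (60,1248), (61,1225), (66,1105), (68,1083), (101,687), (120,117), (121,105), (126,0) |
| $S_2$, 86 | (0,1924), (6,1744), (16,844), (30,424), (58,228), (91,162), (96,122), (120,122), (121,90), (126,0) |

On a piece where $D(z)=A-Bz$ with $B>0$, the revenue $zD(z)$ increases to the left of $A/(2B)$ and decreases to the right. If that point lies in the piece, the revenue there is $A^2/(4B)$. Where $D$ is a positive constant, revenue increases. Applying this to every piece gives all local maxima with positive revenue, listed in Table 4.

*Table 4. Local maxima of $zD(z)$. Non-integer values are rounded up.*

| Seller and recommendation | Value at $z=p$ | Other local maxima |
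|---|---|---|
| Symmetric, 11 | 1452 | none |
| Symmetric, 21 | 8820 | 8704 at 17; 8815 at 677/26 |
| Symmetric, 31 | 7688 | 7651 at 101/8; 7657 at 631/26; 7560 at 45 |
| $S_1$, 36 | 18144 | none |
| $S_1$, 66 | 60984 | none |
| $S_1$, 96 | 202752 | 202627 at 2339/27; 200640 at 152 |
| $S_1$, 126 | 158760 | 156675 at 1084/15; 158756 at 86; 158641 at 1321/11; 117600 at 196 |
| $S_2$, 26 | 22984 | 22857 at 659/19; 180 at 90 |
| $S_2$, 56 | 75264 | 75130 at 633/8 |
| $S_2$, 86 | 14792 | 14491 at 571/45; 14609 at 331/15; 14356 at 317/7; 14640 at 120 |

In every row, the recommended price is the unique global maximizer. ∎

**Proof of Theorem 3.2.** With $k=0$, (6) gives $R_{\rm int}\le v+t/8$. The rule in Table 1 has $(\mu,\rho)=(0,t/2)$, so by Lemmas 5.5 and 5.7 a secret mechanism attains this bound. By Lemma 5.4, any mechanism attaining it has $\delta=\pm t/2$ with equal probabilities. Since $\theta=t(1-2x)$, this is the stated allocation. Finally, $(t,t)$ is an equilibrium without information, so $R_{\rm pub}=v$ by Theorem 3.1. ∎

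**Proof of Theorem 3.3.** With $k=t$, (6) becomes
$$R\le v+\frac t4-\frac{(\mu-t/2)^2+(\rho-t/2)^2}{2t}.$$

Under integration, a $(0,t)$-rule attains $v+t/4$ by Lemma 5.5.

Under secrecy, Lemma 5.6 gives $\mu\ge2t/3$, so $R\le v+t/4-t/72$. The rule in Table 2 has $(\mu,\rho)=(2t/3,t/2)$ and attains this bound by Lemmas 5.5 and 5.7. Every optimal mechanism must have the same $(\mu,\rho)$. By Lemma 5.4, its $\delta$ is then the fair lottery on $\{t/6,7t/6\}$. Since $\theta=2t(1-x)$, these thresholds are $x=11/12$ and $x=5/12$.

Under public recommendations, the disc of Lemma 5.6 lies at distance $(\sqrt{34}-4)t/6$ from $(t/2,t/2)$. Hence
$$R\le v+\frac t4-\frac{(\sqrt{34}-4)^2}{72}\,t=v+\frac{\sqrt{34}-4}{9}\,t<v+0.204\,t<v+\frac{17}{72}\,t .$$
The equilibrium without information, $(4t/3,2t/3)$, is a publicly obedient $(2t/3,2t/3)$-rule. By Lemma 5.5 it earns $v+t/9$. ∎

**Proof of Corollary 3.4.** Without privacy, the broker obtains the efficient surplus $v+\frac12\mathbb E|\theta|$. In each listed regime with privacy, (5) holds with equality. Sellers therefore keep nothing, and consumer surplus is $\frac12\mathbb E(|\theta-\mu|-\rho)^+$. In the order of the table, $(\mu,\rho)$ equals $(0,0)$, $(0,t/2)$, $(t/2,t/2)$ and $(2t/3,t/2)$. Integration gives $t/4$, $t/16$, $t/8$ and $13t/144$. Adding the revenues gives total surplus. ∎

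## Appendix: Proof of Proposition 4.1

The pair $(p^*,p^*)$ is an equilibrium without information, so $R_{\rm pub}=v$ by Theorem 3.1. For small $c>0$, define
$$L=\frac1{2f(c)}-\frac c2,\qquad H=L+c,\qquad \beta=F(c)-\frac12+\frac{cf(c)}2,$$
and choose $T$ with $1-F(T)=\beta$. As $c\downarrow0$, we have $L,H\to p^*$, $\beta\to0$ and $T\to t$.

Recommend $(H,H)$ if $|\theta|\ge T$. Otherwise recommend $(L,H)$ or $(H,L)$ with equal probabilities. For small $c$ this is a $(-c,c)$-rule, and Lemma 5.5 gives revenue $v+c(1-F(c))>v$.

By symmetry, it suffices to check the obedience of $S_1$. Up to positive factors, his demands after the two recommendations are
$$D_L(z)=\Pr(\theta\ge z-H,\ |\theta|<T),$$
$$D_H(z)=\Pr(\theta\ge z-L,\ |\theta|<T)+2\Pr(\theta\ge z-H,\ |\theta|\ge T).$$
They satisfy
$$D_L(L)=F(c)-\beta=Lf(c),\qquad D_H(H)=1-F(c)+\beta=Hf(c),$$
and both have slope $-f(c)$ at the recommended price. So both first-order conditions hold.

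Take a sufficiently small fixed interval $I$ around $p^*$. For small $c$, each revenue function has second derivative $-2f(s)-zf'(s)$ on $I$, where $s=z-H$ or $s=z-L$. This is negative, because $f(0)>0$ and $f'(0)=0$. Each recommendation is therefore optimal within $I$.

As $c\downarrow0$, both revenue functions vanish outside a common bounded interval and converge uniformly to $z(1-F(z-p^*))$. This limit is continuous and has the unique maximizer $p^*$. Hence, for small $c$, no price outside $I$ is a profitable deviation either. ∎
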